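# How Much Can Be Borrowed From the Future? The Optimal Order of Accuracy Without Double Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ying replace the second sample in Bellman residual minimization by a later increment of the same trajectory, at a bias of $O(\epsilon^2)$ for a diffusion with time step $\epsilon$. We determine how far any estimator can raise this order. We study their Euler chain on the $d$-dimensional torus, observed for $N=\epsilon^{-p}$ steps. The drift is unknown and $\beta$-Hölder. The diffusion matrix is unknown, state dependent, uniformly elliptic and $\max(\beta,1)$-Hölder. For $p>1$ and $d\ge\max(4\beta+4,2p)$, we find the minimax exponent for the part of the mean-square Bellman residual that requires double sampling. Up to factors $\epsilon^{o(1)}$, the error falls at a dimension-free rate until it reaches $\epsilon^{2+\beta}$ at $N_*=\epsilon^{-2\beta-2}$. After that it improves only by $(N/N_*)^{-2\beta/(4\beta+d)}$. Genuine second samples improve the exponent exactly when $p>2\beta+2$. Under the smoothness assumed by Zhu and Ying, the barrier lies at $\epsilon^5$.

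## 1 Introduction

The mean-square Bellman residual contains the square of a conditional expectation. Its natural estimator needs two independent successors of each state, whereas a trajectory supplies one. This paper measures the accuracy lost for that reason.

**Background.** Bellman residual minimization goes back to Baird (1995). For discretized diffusions, Zhu and Ying (2020) proposed *borrowing from the future* (BFF), which uses $s_m+(s_{m+2}-s_{m+1})$ as the missing successor of $s_m$. Assuming three derivatives of the drift and four of the diffusion coefficient, they bound the bias of the objective by $O(\epsilon^2)$. The method is attractive in high dimension because it does not wait for a state to recur. However, the term that needs double sampling is itself of order $\epsilon^2$, so it matters whether a higher order is possible.

**Related work.** Zhu, Izzo and Ying (2020) extend BFF to control and to several future steps. Mou and Zhu (2024) and Mou (2025) study higher-order Bellman equations for diffusions. They solve projected fixed-point equations, which need no second sample. Duan, Jin and Li (2021) give lower bounds for Bellman error minimization from single samples without smooth dynamics. None of these works determines the attainable order for the residual in the BFF model.

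**Contributions.** We prove a lower bound for all estimators that see the whole trajectory, and construct an estimator with the same exponent. Both the drift and the diffusion matrix are unknown, and reversibility is not assumed. The bounds match when $d\ge4\beta+4$ and $N\le\epsilon^{-d/2}$. The latter is the range in which the trajectory is too short to cover the state space at the resolution of one step. The estimator only serves to prove sharpness. We make no claim about its computational cost, and its constants depend on $d$.

**Organization.** Section 2 gives the model and the main ideas, Section 3 the estimator, Section 4 the error bounds and Section 5 two examples. The main proofs are in the appendices.

## 2 Models and key ideas

Let $d\ge3$. On $\mathbb S=\mathbb R^d/\mathbb Z^d$ consider
$$s_{m+1}=s_m+\alpha(s_m)\epsilon+\sigma(s_m)\sqrt\epsilon Z_m,\qquad Z_m\sim\mathrm{Normal}(0,I),\tag{2.1}$$
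with $s_0$ uniform. We observe $s_0$ and the increments $\Delta s_m\in\mathbb R^d$ for $m<N=\lceil\epsilon^{-p}\rceil$, where $p>1$. Put $T=N\epsilon$.

For fixed $\beta>0$ and $B\ge2$, the class $\mathcal F$ consists of the models with
$$\|\alpha\|_{C^\beta}\le B,\qquad\|\sigma\sigma^\top\|_{C^{\max(\beta,1)}}\le B,\qquad\sigma\sigma^\top\succeq I/B.$$
For integer $k$, $C^k$ means that the derivatives of order $k-1$ are Lipschitz. Let $\rho$ be the stationary density.

Fix a nonconstant $V\in C^\infty(\mathbb S)$ and a known $r$, bounded in $C^\infty(\mathbb S)$ uniformly in $\epsilon$. Define
$$f(s,s')=\epsilon r(s)+V(s')-V(s),\qquad u(s)=\epsilon^{-1}\mathbb E[f(s_m,s_{m+1})\mid s_m=s],\qquad J=\epsilon^2\int\rho u^2.$$
Our target is $J$. If the reward is of order $\epsilon$ and the discount is $\gamma=1/(1+\lambda\epsilon)$, the mean-square Bellman residual equals $\gamma^2J$ for a suitable $r$. If the reward and $\gamma$ are fixed, it equals $\gamma^2J$ with $r=0$, plus the mean of a function of a single transition.

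### 2.1 Main ideas and results

Put $p_*=2\beta+2$ and
$$\kappa=2+\beta+(p-p_*)\times\begin{cases}\beta/(2\beta+1),&p\le p_*,\\ 2\beta/(4\beta+d),&p\ge p_*.\end{cases}\tag{2.2}$$

- One trajectory gives error $\epsilon^{\kappa-o(1)}$ for every $d\ge3$ (Theorem 2).
- If $d\ge\max(4\beta+4,2p)$, no estimator has a larger exponent (Theorem 3).
- In that range, second samples improve the exponent if and only if $p>p_*$ (Corollary 4).

Both bounds come from returns of the path to a ball of radius $h$. The expected time spent in the ball shortly after a visit is of order $\Gamma(h)^{-2}$, where
$$\Gamma(h)=\max\{h^{-1},\ \epsilon^{-1/2}(\sqrt\epsilon/h)^{d/2}\}.$$
Define $h_*$ by
$$h_*^{2\beta}=\Gamma(h_*)T^{-1/2}.\tag{2.3}$$
Then $\epsilon^2h_*^{2\beta}\asymp\epsilon^\kappa$, and $h_*$ crosses the step length $\sqrt\epsilon$ at $p=p_*$.

For the lower bound, we hide a drift that oscillates at scale $h_*$ by reducing the noise. A single transition then reveals nothing, and only returns carry information.

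For the upper bound, the difficulty is that the probability of a return depends on the unknown dynamics. We expand the resulting bias and estimate its terms recursively from patterns of later increments. Many rounds are needed, so no round may increase the variance by a power of $\epsilon$.

### 2.2 Discussion on related work

Confounding a rough mean with a variance is a known device in variance estimation (Wang et al., 2008; Shen et al., 2020), and our lower bound adapts it. Recent work on that problem includes Aronow and Lopatto (2026) and Dobriban et al. (2026). Those papers use fixed or independent designs. In (2.1), each response determines the next design point.

Dalalyan and Reiß (2007) use short-time returns to bound the variance of occupation integrals. Their rate for the drift itself is $T^{-\beta/(2\beta+d)}$.

Recursive bias correction follows the idea of higher-order influence functions (Robins et al., 2008). We also use the parametrix method for Euler schemes (Konakov and Mammen, 2002), power counting by hierarchical clusters (Hepp, 1966), and the method of mixtures for martingales (de la Peña, Klass and Lai, 2004).

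## 3 Algorithms

Fix a small $\eta>0$, and take $H\asymp\epsilon^\eta$ with $H^2/\epsilon$ a power of two. Put $\delta=H^{-2d-2}T^{-1/2}$. We take $\eta$ so small that $\sqrt\epsilon$, $h_*$ and $\delta$ are at most $H$.

Let $\Lambda=\epsilon^{-\eta'}$, where $\eta'>0$ is chosen last. We write $X\lessapprox Y$ or $X=\tilde O(Y)$ if $|X|\le\Lambda^CY$ for small $\epsilon$, uniformly over $\mathcal F$, with $C$ independent of $\eta'$. A quantity is *negligible* if it is $O(\epsilon^K)$ for every $K$. Negligible errors are omitted.

Let $\varphi_A$ be the centered Gaussian density with covariance $A$, and let $P_t$ be convolution with $\varphi_t=\varphi_{tI}$. A *kernel of width $w$* is $w^{-d}\psi(\cdot/w)$, with $\psi$ in a bounded subset of the Schwartz space. Its part beyond distance $\Lambda w$ is negligible.

### 3.1 Pilot estimates

For bounded drift and a uniformly elliptic Hölder diffusion matrix, the transition densities of (2.1) have two-sided Gaussian bounds on bounded time intervals, uniformly in $\epsilon$ (Lemaire and Menozzi, 2010, Theorem 2.1). Hence $\rho$ is bounded above and below, and Doeblin's condition holds at time one. Leaving gaps of duration $\Lambda$ and coupling, we may assume that the data are $\asymp T/\Lambda$ independent stationary blocks of duration two. We split them into four equal groups.

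Put $Q=\sigma\sigma^\top+\epsilon\alpha\alpha^\top$. For a known bounded $v$, each Fourier coefficient of $v\rho$, $v\rho\alpha$ or $v\rho Q$ has an unbiased one-block estimate with bounded variance. It is obtained by summing $v(s_m)e^{-i\xi\cdot s_m}$ times $\epsilon$, $\Delta s_m$ or $\Delta s_m\Delta s_m^\top$. Summing over frequencies, their convolutions with kernels of width $H$ are estimated with expected uniform error $\tilde O(H^{-d}T^{-1/2})$.

Partition $\mathbb S$ into cubes of side $\asymp H$. For the cube with center $x_0$, use three groups of blocks in turn.

1. Estimate $\int\phi\rho$ and $\int\phi\rho Q/\int\phi\rho$, where $\phi$ is a nonnegative bump of width $H$ at $x_0$. Change coordinates linearly so that the second estimate is $I$.
2. Estimate $P_{H^2}\rho$, and call the result $\varrho$.
3. Estimate $\Phi*(\mu\rho/\varrho)$, where $\mu=(\alpha,(Q-I)/H)$, for the kernels $\Phi$ of Lemma B.3.

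By Markov's inequality and a union bound, all errors in all cubes are $\tilde O(\delta)$ with probability tending to one. We condition on such pilot estimates. *Known* means determined by them, with no other dependence on the model. We work in one cube, lifted to $\mathbb R^d$, and all spatial variables lie within $\tilde O(H)$ of $x_0$.

### 3.2 Fields and kernels

Let $\Sigma=P_{2\epsilon}Q$ and $c_0=\nabla P_\epsilon Q$. Define symmetric tensors $c_k$, $k\ge1$, by
$$\exp\Big(\sqrt\epsilon\,\alpha\cdot\lambda+\tfrac12\lambda^\top(\sigma\sigma^\top-\Sigma)\lambda\Big)=1+\sqrt\epsilon\sum_{k\ge1}c_k\cdot\lambda^{\otimes k}.\tag{3.1}$$
Thus $c_1=\alpha$ and $c_2=(Q-\Sigma)/(2\sqrt\epsilon)$. Since $\sigma\sigma^\top$ is Lipschitz, the field $c=(c_0,\dots,c_M)$ is bounded. Here $M$ is a large constant depending on $\eta,p,d$.

Write $\langle e\rangle=|e|+\sqrt\epsilon$. For $Y=(y_1,\dots,y_n)$, let
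$$W(Y)=\max_{\text{spanning trees}}\ \prod_{\{a,b\}\in\text{tree}}\langle y_a-y_b\rangle^{1-d},\qquad\Xi(Y)=1+\sum_{a<b}\zeta(y_a-y_b).$$
Here $\zeta(e)=(\sqrt\epsilon/h_*)^{d/2}\mathbf 1\{|e|\le Ch_*\}$ if $h_*<\sqrt\epsilon$, and $\zeta=0$ otherwise.

A *term of order $n$* is $k[c]=\int k(Y)\cdot c(y_1)\otimes\dots\otimes c(y_n)\,dY$, with $k$ known. It has *level* $j\ge n$ if
$$k\lessapprox H^{j-n+1-d}\,W\,\Xi.\tag{3.2}$$
A known constant $\tilde O(H^j)$ also has level $j$. Let $\mathcal K_j$ consist of the sums of $\tilde O(1)$ terms of level at least $j$. All orders and levels that occur are bounded independently of $\epsilon$ and $\eta'$.

### 3.3 Scores and probes

A *window* at scale $t\in\{\epsilon,2\epsilon,4\epsilon,\dots,H^2\}$ consists of three consecutive increments $\sqrt tU_1,\sqrt tU_2,\sqrt tU_3$, each of duration $t$. Put $\tilde U=(-U_1+2U_2+2U_3)/3$, and define polynomials $S_k$ by
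$$e^{\lambda\cdot U_1-|\lambda|^2/2}-e^{\lambda\cdot\tilde U-|\lambda|^2/2}=\sum_{k\ge1}S_k\cdot\lambda^{\otimes k}.$$
The *score* $S^t$ is $(S_1,S_2)$ for $t>\epsilon$ and $(S_1,\dots,S_M)$ for $t=\epsilon$. It is set to zero if some $|U_l|>\Lambda$.

For i.i.d. Gaussian $U_l$ with **any** covariance, $(U_1,\sum U_l)$ and $(\tilde U,\sum U_l)$ have the same law. Hence
$$\mathbb E[S_k\mid U_1+U_2+U_3]=0.\tag{3.3}$$
This identity is what permits an unknown $\sigma$.

A *probe* uses $n$ successive windows at scales $t_i=h_i^2$ within one block. The first starts at a uniform grid time in $[0,1)$. The wait $\omega_i$ after window $i$ is an independent uniform grid time in $[\ell_i^2,2\ell_i^2)$.

Let $z_i,z_i'$ be the first and last states of window $i$, with the path lifted so that $z_1$ is nearest to $x_0$. For a known $K$ supported on $\{|z_{i+1}-z_i|+3\Lambda h_i\le\ell_i\text{ for all }i<n\}$, set
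$$G_\tau=\frac{K(z_1,\dots,z_n)\cdot\bigotimes_{i=1}^n(S^{t_i}/h_i)}{\varrho(z_1)\prod_{i<n}\varphi_{\omega_i}(z_{i+1}-z_i')}.\tag{3.4}$$
The probe is the exact average of $G_\tau$ over the schedule $\tau$ of times.

**Algorithm 1 [Multiscale borrowing].** Let $\bar u=\chi_{h_*}*u$, where $\chi_h=h^{-d}\chi(\cdot/h)$ and $\chi$ is a smooth compactly supported kernel reproducing polynomials of degree at most $\beta$. In each cube:

1. Write $\int_{\rm cube}\rho(2u-\bar u)\bar u$ as $\Gamma(h_*)$ times an element of $\mathcal K_1$, as in Appendix D.
2. Replace that element by a sum of probes and an element of the next level, using Lemma 1.
3. Repeat until the level $j$ satisfies $H^j\le\delta$, and discard the remainder.
4. Average the collected probes over the fourth group of blocks.

Return $\hat J$, the sum over cubes multiplied by $\epsilon^2\Gamma(h_*)$.

## 4 Error estimates

### 4.1 Error of one correction

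**Lemma 1.** For every $F\in\mathcal K_j$ there are a one-block statistic $G$ and an element $F'\in\mathcal K_{j+1}$, both constructed from known quantities, such that
$$F=\mathbb EG+F'+\tilde O(\delta),\qquad\mathbb EG^2\lessapprox H^{2-2d}.$$

The power of $H$ in the second bound does not depend on $j$.

*Proof.* See Appendix C.

### 4.2 The attainable order

**Theorem 2.** Let $d\ge3$ and $p>1$. For every $\nu>0$, Algorithm 1 with small enough $\eta,\eta'$ satisfies
$$\lim_{\epsilon\to0}\ \sup_{\mathcal F}\ \mathbb P\big(|\hat J-J|>\epsilon^{\kappa-\nu}\big)=0.$$

*Proof.* See Appendix D.

### 4.3 The barrier

By *second samples* we mean that a conditionally independent copy $s'_{m+1}$ of each $s_{m+1}$, given $s_m$, is also observed.

**Theorem 3.** Let $p>1$ and $d\ge\max(4\beta+4,2p)$. For every $\nu>0$,
$$\liminf_{\epsilon\to0}\ \inf_{\hat J}\ \sup_{\mathcal F}\ \mathbb P\big(|\hat J-J|>\epsilon^{\kappa+\nu}\big)\ge\tfrac12,$$
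where the infimum is over all estimators. The proof uses only smooth models with $\|\sigma-I\|_{C^{\beta+1}}\to0$. If $p\le p_*$, the bound also holds with second samples.

*Proof.* See Appendix E.

Together, the theorems have two consequences.

- Accuracy $\epsilon^{2+\beta-o(1)}$ is attainable in every fixed dimension $d\ge3$ from $\epsilon^{-2\beta-2}$ steps.
- For any $\nu>0$, no single power $N=\epsilon^{-p}$ gives accuracy $\epsilon^{2+\beta+\nu}$ in all dimensions, even with constants depending on $d$.

**Corollary 4.** Under the assumptions of Theorem 3, second samples improve the minimax exponent if and only if $p>p_*$.

*Proof.* The case $p\le p_*$ follows from the theorems. For $p>p_*$, average $f(s_m,s_{m+1})f(s_m,s'_{m+1})$ over $m$. The martingale error is $O(\epsilon N^{-1/2})$, and the ergodic error is $O(\epsilon^2T^{-1/2})$. This gives the exponent $1+p/2=2+\beta+(p-p_*)/2>\kappa$. ∎

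The barrier also applies to the minimizer of the residual.

**Corollary 5.** Take discount $\gamma=1/(1+\lambda\epsilon)$ with $\lambda>0$, and reward $\epsilon r_0$ with $r_0$ smooth and $\int r_0(\frac12\Delta V-\lambda V)\ne0$. Let $\theta^*$ minimize the mean-square Bellman residual over $\{\theta V:\theta\in\mathbb R\}$. Theorems 2 and 3 hold for estimating $\theta^*$, with $\kappa-2$ in place of $\kappa$.

*Proof.* See Appendix E.

## 5 Examples

**The smoothness of Zhu and Ying.** Let $\alpha\in C^3$ and $\sigma\in C^4$. Both theorems apply with $\beta=3$, so $\epsilon^{-8}$ steps give accuracy $\epsilon^{5-o(1)}$. For $d\ge30$, accuracy $\epsilon^6$ requires $p\ge10+d/6$. With second samples, $p=10$ suffices.

**Lipschitz coefficients.** For $\beta=1$, the barrier is $\epsilon^3$, and it is reached after $\epsilon^{-4}$ steps, up to factors $\epsilon^{o(1)}$.

We do not determine the optimal exponent for $d<\max(4\beta+4,2p)$, where returns after long excursions contribute.

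## Appendix A. Bounds on kernels

**Lemma A.1.** For a metric $D$ on $n$ points, let $W_D$ be the maximum of $\prod_eD(e)^{1-d}$ over spanning trees. With constants depending on $n,d$:

1. for every ordering, $W_D\asymp\prod_{i\ge2}(\min_{j<i}D(i,j))^{1-d}$;
2. for some ordering, $W_D\asymp\prod_{i<n}D(i,i+1)^{1-d}$.

*Proof.* Let $D^*(i,j)$ be the minimum, over paths from $i$ to $j$, of the longest step. It is an ultrametric with $D^*\le D\le nD^*$. Let $n(x)$ be the number of classes of the relation $D^*\le x$.

Every spanning tree has at least $n(x)-1$ edges of $D^*$-length above $x$. Joining each point to its nearest predecessor gives exactly $n(x)-1$ such edges, for every $x$. So does a path that lists every class consecutively. These two trees therefore minimize the product of $D^*$-lengths. ∎

In particular,
$$W(z,Y)\asymp W(Y)\sum_i\langle z-y_i\rangle^{1-d}.\tag{A.1}$$
Also $W(Y)W(Y')\le W(Y\cup Y')$ if the two lists share exactly one point.

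Moving a variable by $O(\sqrt\epsilon)$ changes these weights by a bounded factor. Both $\zeta$ and $\zeta^2$ have bounded averages on balls of radius $\sqrt\epsilon$. Hence a factor $\zeta$ can be dropped whenever one of its variables is integrated against such weights. Integrating (3.2) one variable at a time shows that a kernel of level $j$ has $L^1$ norm $\tilde O(H^j)$.

We need two classes of terms that depend on a point $z$. For order $n\le j$, level $j$ is defined by the following majorants of the kernel, in the sense of $\lessapprox$.

| Class | $n=0$ | $n\ge1$ |
|---|---|---|
| $\mathcal R_j$, $j\ge0$ | $H^j$ | $H^{j-n}W(z,Y)$ |
| $\mathcal D_j$, $j\ge1$ | $H^{j-1}$ | $H^{j-n}W(Y)\sum_i\langle z-y_i\rangle^{-d}$ |

Each class includes sums of $\tilde O(1)$ terms and terms of higher level. We also include $c(z)\mathcal R_{j-1}$ in $\mathcal D_j$. Elements of $\mathcal R_j$ are $\tilde O(H^j)$, and elements of $\mathcal D_j$ are $\tilde O(H^{j-1})$.

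Call a known integral operator *soft* if its kernel is $\tilde O(\langle z-y\rangle^{-d})$, and *hard* if its kernel is $\tilde O(\langle z-y\rangle^{1-d})$. A hard operator of range $\tilde O(h)$, with $h\ge\sqrt\epsilon$, is $h$ times a soft one.

**Lemma A.2.**

1. $\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j}$, $\ \mathcal R_i\mathcal D_j\subset\mathcal D_{i+j}$, and $H^{-1}\mathcal R_j\subset\mathcal D_j$ for $j\ge1$.
2. Soft operators preserve $\mathcal R_j$ and $\mathcal D_j$. Hard operators map $\mathcal D_j$ into $\mathcal R_j$.
3. Replacing one factor $c$ in a term of $\mathcal K_j$ by an element of $\mathcal D_i$ gives an element of $\mathcal K_{j+i-1}$.

*Proof.* The first inclusion follows by joining trees at $z$. The third follows from (A.1) and $\langle z-y\rangle\lessapprox H$. These also give the second inclusion for the elements of $\mathcal D_j$ of order zero and those in $c\mathcal R_{j-1}$. For the other elements, use (A.1) and
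$$\langle z-y\rangle^{-d}\langle z-y'\rangle^{1-d}\le C\langle y-y'\rangle^{1-d}\big(\langle z-y\rangle^{-d}+\langle z-y'\rangle^{-d}\big).$$
This holds because the larger of the two distances from $z$ is at least $|y-y'|/2$.

Splitting at $|y-y'|=|z-y'|/2$ gives
$$\int\langle z-y\rangle^{-d}\langle y-y'\rangle^{-k}\,dy\le C\log(1/\epsilon)\langle z-y'\rangle^{-k},\qquad k\in\{d-1,d\}.$$
With (A.1), this proves part 2. For elements of $c\mathcal R_{j-1}$, part 2 is immediate from the definitions.

For part 3, let $z$ be the replaced variable and $Y$ the remaining ones. The three forms of $\mathcal D_i$ are covered by
$$\int W(Y,z)\,dz\lessapprox HW(Y),\qquad W(Y,z)W(z,Y')\le W(Y,z,Y'),$$
$$W(Y')\int W(Y,z)\langle z-y_a'\rangle^{-d}dz\lessapprox W(Y')W(Y,y_a')\le W(Y,Y').$$
If $Y$ is empty, the first integral is $\tilde O(H^d)$, which combines with the factor $H^{1-d}$ in (3.2). A factor $\zeta$ either keeps both its variables or is dropped. ∎

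These proofs concern majorants only. They remain valid when an integrand is multiplied by a known bounded function of all its variables. Products of classes below are understood in this sense.

## Appendix B. Expansions of the dynamics

Paths of duration $\tilde O(H^2)$ that start within $\tilde O(H)$ of $x_0$ leave the ball $B(x_0,\sqrt H)$ with negligible probability. All transition densities are at most $C\epsilon^{-d/2}$. When expanding them, we may therefore replace $\sigma$ outside this ball by its value at the nearest point of the ball. Then $|Q-I|\le C\sqrt H$ everywhere.

Fix $z$ and $\epsilon\le t\lessapprox H^2$. Let $\bar\Sigma$ be the mean of $P_\epsilon Q$ over $B(z,\sqrt t)$, and put $\vartheta=\Sigma-\bar\Sigma$.

For $|y-z|\lessapprox\sqrt t$, integrate $c_0$ along the segments from $y$ to this ball. In polar coordinates, this writes $P_\epsilon Q(y)-\bar\Sigma$ as an integral of $c_0(y')$ against a kernel $\tilde O(|y-y'|^{1-d})$ of range $\tilde O(\sqrt t)$. Applying $P_\epsilon$ makes the kernel hard. Thus, on this range,
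$$\vartheta\in\mathcal R_1\cap\sqrt t\,\mathcal D_1.\tag{B.1}$$

Use the Gaussian walk with covariance $\epsilon\bar\Sigma$ per step as a reference. For $s\in\{\epsilon,2\epsilon,\dots\}$, let $\epsilon q_s(x,y)$ be the change in its time-$s$ density when the first step is replaced by a step of (2.1). By (3.1),
$$q_s(x,y)=\Big[\sum_{j\ge1}\frac{\epsilon^{j-1}}{2^jj!}(\vartheta:\nabla^2)^j+\sum_{k\ge1,\,j\ge0}\frac{\epsilon^{j+(k-1)/2}}{2^jj!}(c_k\cdot\nabla^k)(\vartheta:\nabla^2)^j\Big]\varphi_{s\bar\Sigma}(y-x).\tag{B.2}$$
The coefficients are evaluated at $x$, and $\nabla=\nabla_x$ acts only on the Gaussian.

Call the terms containing some $c_k$ *type 1*, and the others *type 2*. Since $s\ge\epsilon$, the Gaussian factor of a type $i$ term, including its power of $\epsilon$, is at most $Cs^{-i/2}\varphi_{2s}$. Its Taylor coefficients in $\bar\Sigma-I$ obey the same bound. Moreover,
$$\epsilon\sum_{s\ge\epsilon}s^{-i/2}\varphi_{2s}(e)\le C\langle e\rangle^{2-i-d}.\tag{B.3}$$
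So summing over time gives a hard operator for type 1 and a soft operator for type 2.

The series in $j$, $k$ and $\bar\Sigma-I$ converge geometrically with ratio $O(\sqrt H+\epsilon^{1/4})$, by Cauchy's estimates in the mean and covariance of a Gaussian. For any prescribed $K$, truncation at a large enough $M$ therefore costs $O(\epsilon^K)$. We take $K$ so large that this is absorbed in the errors below.

**Lemma B.1.** Both $\Sigma-I$ and $\rho/\varrho-1$ belong to $\mathcal R_1+\tilde O(\delta)$.

*Proof.* Take $z=x_0$ and $t=H^2$ in (B.1). Let $w$ be $\phi$ divided by the estimate of $\int\phi\rho$. The first pilot estimate and $Q=\Sigma+2\sqrt\epsilon c_2$ give
$$\Sigma(y)-I=\vartheta(y)-\int w\rho\,(\vartheta+2\sqrt\epsilon c_2)+\tilde O(\delta).\tag{B.4}$$
The kernel $w$ is soft, and $\sqrt\epsilon w$ is hard.

Next use $I$ as the reference covariance in (B.2), so that $\Sigma-I$ replaces $\vartheta$. Stationarity and telescoping give
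$$\rho(y)=P_{H^2}\rho(y)+\epsilon\sum_{s\le H^2}\int\rho(x)q_s(x,y)\,dx.\tag{B.5}$$

Suppose $\rho\in\mathcal R_0+\tilde O(H^m+\delta)$, which holds for $m=0$. By (B.4), $\Sigma-I\in\mathcal R_1+\tilde O(H^{m+1}+\delta)$. By (B.3), (B.5) and Lemma A.2, the same holds for $\rho-\varrho$. Iterate until $H^m\le\delta$. ∎

In particular, $\bar\Sigma-I=\Sigma(z)-I-\vartheta(z)$ belongs to $\mathcal R_1+\tilde O(\delta)$ as a function of $z$.

**Lemma B.2.** Let $\pi_t$ be the time-$t$ transition density of (2.1). For $x,y$ within $\tilde O(\sqrt t)$ of $z$,
$$\pi_t(x,y)=\varphi_{t\bar\Sigma}(y-x)+t^{-d/2}\sum E(z)F(x)F'(y)+\tilde O(\delta t^{(1-d)/2}).$$
The sum is finite, $E\in\mathcal R_0$, and

- $F=1$ or $F\in\sqrt t\,\mathcal D_1\cap(\mathcal R_1+\sqrt\epsilon\,\mathcal D_1)$;
- $F'=1$ or $F'\in\sqrt t\,\mathcal D_1\cap\mathcal R_1$;
- $F$ and $F'$ are not both $1$.

The levels of the three factors sum to at least two, except in the *first-order terms*. These have one perturbed step, are linear in $(\vartheta,c_1,\dots,c_M)$, and have $I$ in place of $\bar\Sigma$ in their Gaussian factors. In particular,
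$$\pi_t-\varphi_{t\bar\Sigma}\lessapprox t^{(1-d)/2}.\tag{B.6}$$

*Proof.* Expanding the product of the one-step kernels gives
$$\pi_t(x,y)=\sum_{n\ge0}\epsilon^n\sum_{v_0+\dots+v_n=t}\int\varphi_{v_0\bar\Sigma}(y_1-x)\,q_{v_1}(y_1,y_2)\cdots q_{v_n}(y_n,y)\,dY.$$
Here $v_0\ge0$ and $v_1,\dots,v_n\ge\epsilon$ are grid times, and $\varphi_0$ is the Dirac mass.

We have $|q_s|\le C(\sqrt H/s+s^{-1/2})\varphi_{2s}$. The $n$th term is thus at most $C\epsilon^{-d/2}(C\sqrt H\log(1/\epsilon))^n$, and we may stop at $n=M$. Chains that leave distance $\tilde O(\sqrt t)$ of $z$ are negligible. Insert (B.2) and expand in $\bar\Sigma-I$. The powers of $\bar\Sigma-I$ form $E$.

By (B.1), a type 1 coefficient lies in $\mathcal D_1$, and a type 2 coefficient lies in $\mathcal R_1\cap\sqrt t\,\mathcal D_1$.

Split the sum according to the first index $j$ for which $v_j$ is largest. The $j$th Gaussian factor is at most $Ct^{-(d+i)/2}$, where $i$ is its type and $i=0$ for $j=0$. Sum the other times freely. This cuts the chain into two parts, which we bound with (B.3) and Lemma A.2.

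*The part ending at $y$.* Start with $1$ at $y_{j+1}$ and move forward. Each step multiplies by a coefficient and applies the operator of the same type, whose range is $\tilde O(\sqrt t)$. For either type, this maps $\mathcal R_l$ into $\mathcal R_{l+1}\cap\sqrt t\,\mathcal D_{l+1}$. The result is $F'$.

*The part ending at $x$, when $j\ge1$.* The coefficient at $y_j$, multiplied by $t^{(1-i)/2}$, lies in $\mathcal D_1$. This leaves a factor $t^{-(d+1)/2}$. Moving backward, each step applies an operator and then multiplies by a coefficient of the same type. For either type, this maps $\mathcal D_l$ into $\mathcal D_{l+1}$.

Finally, $t^{-1/2}\epsilon\sum_{v_0\le t}\varphi_{2v_0}$ is bounded by a hard kernel plus $\sqrt\epsilon$ times the Dirac mass. Applying it on the range $\tilde O(\sqrt t)$ gives $F$.

Each additional perturbed step, power of $\vartheta$ or power of $\bar\Sigma-I$ raises the level. ∎

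Let $L_t(z)$ be $t^{-1/2}$ times the sum of the first-order terms in the mean of $S^t$, for a window starting at $z$.

**Lemma B.3.** The field $c$ is a sum of $\tilde O(1)$ terms of the following forms, with known coefficients:

- a bounded constant matrix times $L_\epsilon$;
- a kernel of width in $[\sqrt t,H]$ convolved with $L_t$;
- a kernel $\Phi$ of width $H$ convolved with $\mu$.

*Proof.* The set $\mathcal L$ of such sums is closed under convolution with kernels of width in $[\sqrt\epsilon,H]$.

Put $a_2=(Q-\bar\Sigma)/2$ and $a_k=\sqrt\epsilon c_k$ for $k\ne2$. Each of $U_1$ and $\tilde U$ has the form $X=\sum_{l\ge0}w_l\Delta s_l/\sqrt\epsilon$ with $\sum w_l^2=1$. Exponential tilting of the steps before the perturbed one shows that the first-order part of $\mathbb Ee^{\lambda\cdot X-|\lambda|^2/2}$ is
$$\sum_l\sum_kw_l^k\,(P_{l\epsilon}a_k)\Big(z+\sqrt\epsilon\,\lambda\sum_{l'<l}w_{l'}\Big)\cdot\lambda^{\otimes k}.\tag{B.7}$$

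Put $\bar P_t=(\epsilon/t)\sum_{0\le l<t/\epsilon}P_{l\epsilon}$ and $D_t=\bar P_t(I-P_t)(2I+P_t)$. The components of degrees one and two are
$$L_{t,1}=\tfrac23D_t\alpha,\qquad L_{t,2}=\tfrac29t^{-1/2}D_tQ+\sqrt t\,\operatorname{sym}\nabla B_t\alpha,$$
where $B_t=(\epsilon/t)\sum_{1\le l<3t/\epsilon}b_lP_{l\epsilon}$ with bounded known $b_l$.

As a function of $x=t|\xi|^2/2$, the symbol of $\bar P_t$ is at least $1/(1+x)$ and has bounded derivatives of all orders. Hence $\Psi_t=P_t[\bar P_t(2I+P_t)]^{-1}$ is a kernel of width $\sqrt t$, and $P_t-P_{2t}=\Psi_tD_t$. Summing over dyadic $\epsilon\le t<H^2$ gives
$$\alpha=(2I+P_\epsilon)^{-1}D_\epsilon\alpha+\sum_t\Psi_tD_t\alpha+P_{H^2}\alpha,$$
$$c_0=\sum_t(\sqrt t\,\nabla\Psi_t)\,t^{-1/2}D_tQ+H\nabla P_{H^2}\frac{Q-I}H.$$
Also
$$c_2=\tfrac12(I+P_\epsilon)(2I+P_\epsilon)^{-1}\epsilon^{-1/2}D_\epsilon Q.$$
The operator $(2I+P_\epsilon)^{-1}$ is a constant plus a kernel of width $\sqrt\epsilon$. Thus $\alpha\in\mathcal L$, and then $c_0,c_2\in\mathcal L$.

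For $k\ge3$, use (B.7) with $Q=\Sigma+2\sqrt\epsilon c_2$ and $\nabla\Sigma=P_\epsilon c_0$. It shows that $L_{\epsilon,k}$ equals
$$\big[(1-(-\tfrac13)^k)I-(\tfrac23)^k(P_\epsilon+P_{2\epsilon})\big]c_k$$
plus kernels of width $\sqrt\epsilon$ applied to $c_0,\dots,c_{k-1}$. The symbol in brackets is at least $10/27$, so its inverse is again a constant plus such a kernel. Induction on $k$ completes the proof. ∎

## Appendix C. Proof of Lemma 1

It suffices to treat one term $k[c]$ of level $j$.

**Reduction to probes.** By Lemmas A.2 and B.1, $\mu\in\mathcal D_1+\tilde O(\delta/H)$. Hence
$$\Phi*\mu-\Phi*(\mu\rho/\varrho)\in\mathcal D_2+\tilde O(\delta).$$
In Lemma B.3, replace each $\Phi*\mu$ by the corresponding pilot estimate. By Lemma A.2(3), this changes $k[c]$ by an element of $\mathcal K_{j+1}+\tilde O(\delta)$.

Expand the result multilinearly. Integrating out the variables that carry a pilot estimate preserves the level. What remains is a known constant, which we include in $G$, and $\tilde O(1)$ expressions
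$$\int K(z_1,\dots,z_n)\cdot L_{t_1}(z_1)\otimes\dots\otimes L_{t_n}(z_n)\,dz.\tag{C.1}$$
Here $K$ is a kernel of level $j$ smoothed in variable $i$ at a width $w_i\ge h_i=\sqrt{t_i}$. A variable with $t_i=\epsilon$ may be unsmoothed, in which case we put $w_i=\sqrt\epsilon$.

Let $D(i,l)=|z_i-z_l|+h_i+h_l$ for $i\ne l$. We claim that
$$K\lessapprox H^{j-n+1-d}\,W_D\,\Xi.\tag{C.2}$$
Order the variables by increasing $w_i$, apply Lemma A.1(1), and integrate from the last variable to the first. If $l<i$ and $|y_l-z_l|\le\Lambda w_l$, then
$$w_i^{-d}\int_{|y_i-z_i|\le\Lambda w_i}\langle y_i-y_l\rangle^{1-d}dy_i\lessapprox D(i,l)^{1-d}.$$
For an unsmoothed variable the corresponding bound is immediate. A second application of Lemma A.1(1) proves (C.2).

Partition the domain of $K$ according to the ordering in Lemma A.1(2) and the numbers $\ell_i\in\sqrt\epsilon\,2^{\mathbb N}$ with $\ell_i/2<3\Lambda D(i,i+1)\le\ell_i$. There are $\tilde O(1)$ pieces. After relabeling, each defines a probe with $\ell_i\lessapprox H$ and
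$$K\lessapprox H^{1-d}\,\Xi\prod_{i<n}\ell_i^{1-d}.\tag{C.3}$$

**The mean of a probe.** Fix a schedule. Write $\mathbb EG_\tau$ as an integral over the four observed points of every window. Expand $\rho/\varrho$ by Lemma B.1. Expand the transition densities by Lemma B.2, with center $z_i$ for window $i$ and for the wait after it.

On the support of (3.4), $\varphi_{\omega_i}\asymp\ell_i^{-d}$. The leading part of $\pi_{\omega_i}/\varphi_{\omega_i}$ therefore lies in $1+\mathcal R_1+\tilde O(\delta)$.

Consider window $i$. The term with three unperturbed Gaussians is negligible by (3.3), because no other factor depends on the two interior points. With (B.6), this also gives
$$\int S^{t_i}\,\pi_{t_i}(z_i,x)\pi_{t_i}(x,x')\pi_{t_i}(x',z_i')\,dx\,dx'\lessapprox h_i^{1-d}\,\mathbf 1\{|z_i'-z_i|\le3\Lambda h_i\}.\tag{C.4}$$

In every other term, each of the four points carries at most one arriving factor $F'$ and one leaving factor $F$, apart from factors in $\mathcal R_0$. By Lemmas B.2 and A.2, the product at each point lies in $\mathcal R_0+h_i\mathcal D_1$. At least one factor belonging to the window is not $1$, and at its point the product lies in $h_i\mathcal D_1$.

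The three later points are integrated against $\tilde O(h_i^{-d})$ on a ball of radius $\tilde O(h_i)$ around $z_i$. This operator is soft, and $h_i$ times it is hard. It preserves $\mathcal R_l$ and maps $h_i\mathcal D_l$ into $\mathcal R_l\cap h_i\mathcal D_l$. After division by $h_i$, the window thus contributes an element of $\mathcal D_1$ at $z_i$.

Levels add under these operations. So some window contributes an element of $\mathcal D_2$, unless every window contributes a first-order term and all other factors are $1$. These exceptional terms sum to (C.1). By Lemma A.2(3) and $W_D\le W$, the rest lie in $\mathcal K_{j+1}$.

The errors total $\tilde O(\delta)$, since $\|K\|_1\lessapprox1$ and each window and each wait contributes $\tilde O(1)$. Averaging over schedules preserves these statements.

**The second moment.** Take independent schedules $\tau,\tau'$. Call a window of one schedule *free* if its closed time interval contains no time observed by the other. Let $\mathcal I,\mathcal I'$ index the free windows. These windows are pairwise disjoint.

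In $\mathbb E[G_\tau G_{\tau'}]$, integrate out the interior points of the free windows. By (C.4), each leaves a kernel of mass $\tilde O(h_i)$. Bound the other scores by $\tilde O(1)$, and use (C.3). This gives
$$|\mathbb E[G_\tau G_{\tau'}]|\lessapprox H^{2-2d}\,\frac{\prod_{i<n}\ell_i^2}{\prod_{i\le n}h_i^2}\prod_{\mathcal I}h_i\prod_{\mathcal I'}h_i.\tag{C.5}$$
The two factors $\Xi$ cost only $\tilde O(1)$. Indeed, after the kernels are normalized, each position has conditional density $\tilde O(\epsilon^{-d/2})$ given the earlier ones, while $\int\zeta^2\le C\epsilon^{d/2}$.

Put $\ell_0=1$. Given $\tau'$ and the earlier windows of $\tau$, window $i$ fails to be free with probability at most $Ch_i^2/\ell_{i-1}^2$. The same holds with the schedules exchanged. Taking the geometric mean of the two resulting bounds, a given pair $(\mathcal I,\mathcal I')$ has probability at most
$$C\prod_{i\notin\mathcal I}\frac{h_i}{\ell_{i-1}}\prod_{i\notin\mathcal I'}\frac{h_i}{\ell_{i-1}}.$$
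Its product with (C.5) is $\tilde O(H^{2-2d}\prod_{\mathcal I}\ell_{i-1}\prod_{\mathcal I'}\ell_{i-1})=\tilde O(H^{2-2d})$. Summing over these pairs and over the $\tilde O(1)$ probes proves the lemma. ∎

## Appendix D. Proof of Theorem 2

Differentiating the Gaussian expectation in the step size gives
$$u(s)=r(s)+\int_0^1\mathbb E\Big[\big(\alpha\cdot\nabla V+\tfrac12\sigma\sigma^\top:\nabla^2V\big)(s+v\epsilon\alpha+\sqrt{v\epsilon}\,\sigma Z)\Big]dv,$$
with $\alpha,\sigma$ evaluated at $s$. This is a smooth function of $(s,\alpha,\sigma\sigma^\top)$, uniformly in $\epsilon$. Hence $\|u\|_{C^\beta}\le C$, and
$$\int\rho u^2-\int\rho(2u-\bar u)\bar u=\int\rho(u-\bar u)^2\le Ch_*^{2\beta}.$$

Taylor expansion of $V$, together with (3.1) and Lemma B.1, gives $u\in\mathcal R_0+c\mathcal R_0+\tilde O(\delta)$. In particular, $u\in\mathcal D_1+\tilde O(\delta)$. We claim that
$$\int_{\rm cube}\rho(2u-\bar u)\bar u\in\Gamma(h_*)\mathcal K_1+\tilde O(\delta).\tag{D.1}$$

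If $h_*\ge\sqrt\epsilon$, then $\chi_{h_*}$ is soft and $h_*\chi_{h_*}$ is hard. Apart from the error, $h_*$ times the integrand lies in $\mathcal D_2$. Lemma A.2(3), applied to the indicator of the cube, gives (D.1).

If $h_*<\sqrt\epsilon$, convolution with $\chi_{h_*}$ changes the majorants of $\mathcal R_0$ by a bounded factor. Terms with at most one explicit factor $c$ therefore lie in $\mathcal K_1$. A term containing $c(y_1)c(y_2)$ has a kernel bounded by an $\mathcal R_0$ majorant at $y_1$ times
$$h_*^{-d}\mathbf 1\{|y_1-y_2|\le Ch_*\}\asymp\Gamma(h_*)\,\zeta(y_1-y_2)\langle y_1-y_2\rangle^{1-d}.$$
This proves (D.1).

Apply Lemma 1 until $H^j\le\delta$, which takes a bounded number of rounds. The accumulated bias is $\tilde O(\delta)$. The root mean square error of the block average is $\tilde O(H^{1-d}T^{-1/2})=\tilde O(\delta)$. Sum over the cubes and use Markov's inequality and (2.3). With probability tending to one,
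$$\epsilon^{-2}|\hat J-J|\lessapprox H^{-d}\Gamma(h_*)\delta+h_*^{2\beta}\lessapprox H^{-3d-2}h_*^{2\beta}.$$
Choose $\eta<\nu/(6d+4)$, and then $\eta'$ small enough. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 5

**The models.** The null model has $\alpha=0$ and $\sigma=I$.

Choose $x_*$ with $\nabla V(x_*)\ne0$. Let $\psi$ be a smooth divergence-free field supported in $(0,1)^d$, with $\psi\cdot\nabla V(x_*)\not\equiv0$. Take $h\asymp h_*$ with $1/h$ an integer, and $b=\epsilon^\eta h^\beta$ for a small $\eta\in(0,\nu/2)$. On the grid cubes $x_j+(0,h)^d$, put $\psi_j=b\,\psi((\cdot-x_j)/h)$. The random alternative is
$$\alpha=\sum_j\xi_j\psi_j,\qquad\sigma=\Big(I-\epsilon\sum_j\psi_j\psi_j^\top\Big)^{1/2},$$
with independent standard normal $\xi_j$.

By (2.3), the assumption $d\ge\max(4\beta+4,2p)$ gives
$$h\ge\epsilon/C,\qquad T^2h^{4\beta+d}\le C.\tag{E.1}$$
Thus $\|\sigma-I\|_{C^{\beta+1}}\le C\epsilon h^{\beta-1}\to0$. With probability tending to one, $\max_j|\xi_j|\le\log(1/\epsilon)$, and the alternative then lies in $\mathcal F$.

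**The targets are separated.** Work on this event. Use (B.5) on the torus, with $H^2$ replaced by a time tending to infinity. By Taylor's theorem, $q_s(x,\cdot)$ equals $-\alpha(x)\cdot\nabla\varphi_s(\cdot-x)$ plus a remainder. After periodization, their $L^1$ norms are at most
$$C\|\alpha\|_\infty s^{-1/2}e^{-s/C}\quad\text{and}\quad C\epsilon(\|\alpha\|_\infty^2+b^2)s^{-1}e^{-s/C}.$$
The first term integrates to zero against the constant density, because $\operatorname{div}\alpha=0$. Therefore
$$\|\rho-1\|_1\le C\|\alpha\|_\infty\|\rho-1\|_1+C\epsilon b^2\log^3(1/\epsilon),$$
and $\|\rho-1\|_1=o(b^2)$.

Let $u_0$ and $J_0$ be the null values. Uniformly on the torus,
$$u=u_0+\alpha\cdot\nabla P_\epsilon V+o(b^2).$$
For bounded deterministic $v$, the variable $\int v\cdot\alpha$ is centered and has variance at most $Cb^2h^d$. This is $o(b^4)$ for small $\eta$.

The variable $\int(\alpha\cdot\nabla P_\epsilon V)^2$ has mean at least $b^2/C$ and variance $O(b^4h^d)$. Hence, with probability tending to one,
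$$J-J_0\ge\epsilon^2b^2/C\gg\epsilon^{\kappa+\nu}.\tag{E.2}$$

**The trajectories are indistinguishable.** Since the supports are disjoint, the likelihood ratio of the mixture to the null is a product $\prod_j\mathcal M_j$.

Fix $j$, and write $Z_n=\Delta s_n/\sqrt\epsilon$ and $e_n=\sqrt\epsilon\,\psi_j(s_n)$. Put
$$w_n=\frac{|e_n|^2}{1-|e_n|^2},\qquad A_n=\sum_{m\le n}w_m,\qquad Y_n=\sum_{m\le n}(1+w_m)\,e_m\cdot Z_m.$$
Let $A,Y$ be the final values. Integrating out $\xi_j$ gives
$$-2\log\mathcal M_j=\sum_n\big[(1+w_n)(e_n\cdot Z_n)^2-\log(1+w_n)\big]+\log(1+A)-\frac{Y^2}{1+A}.$$

Under the null, $w_n$ is predictable, and the $n$th increment of $Y$ is conditionally centered Gaussian with variance $w_n(1+w_n)$. Also $1+A\le\prod_n(1+w_n)$. Therefore
$$-2\,\mathbb E_0\log\mathcal M_j\le\mathbb E_0\Big[A-\frac{Y^2}{1+A}\Big]=\mathbb E_0\sum_n\frac{w_n}{1+A_n}\Big(A_{n-1}+\frac{Y_{n-1}^2}{1+A_{n-1}}\Big),\tag{E.3}$$
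where the equality follows by summing conditional increments. In particular, the first visit to a cube contributes nothing.

Let $v_n\le2A_n$ be the predictable variance of $Y_n$, and let $a=\epsilon^K$ with $K$ large. Integrate the martingale $e^{\lambda Y_n-\lambda^2v_n/2}$ over $\lambda\sim\mathrm{Normal}(0,1/a)$. This gives
$$\mathbb E_0\exp\frac{Y_n^2}{2(a+v_n)}\le(1+CN/a)^{1/2}.$$
So $Y_n^2\le(a+2A_n)\log^2(1/\epsilon)$, apart from a negligible contribution to (E.3). It follows that
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\rm mix})\le C\log^2(1/\epsilon)\sum_j\mathbb E_0\sum_{m<n}w_mw_n+o(1).$$

Each $w_n$ is at most $C\epsilon b^2$ and vanishes outside cube $j$. Under the null, the probability of being in the same cube $l$ steps later is at most $\min\{1,Ch^d(1+(l\epsilon)^{-d/2})\}$. Since $d\ge3$, the sum of these probabilities over $1\le l\le N$ is at most $C\epsilon^{-1}(\Gamma(h)^{-2}+Th^d)$. By (2.3) and (E.1),
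$$\mathrm{KL}\le C\log^2(1/\epsilon)\,b^4\big(T\Gamma(h)^{-2}+T^2h^d\big)+o(1)\le C\epsilon^{4\eta}\log^2(1/\epsilon)+o(1)\to0.$$

By Pinsker's inequality, the two error probabilities of any test sum to $1-o(1)$. By (E.2), an estimator with accuracy $\epsilon^{\kappa+\nu}$ gives such a test. This proves the lower bound.

With second samples, list all $2N$ increments in order. The states remain predictable, so the computation is unchanged except for the pairs drawn from the same state. These add $C\log^2(1/\epsilon)\,b^4T\epsilon$. If $p\le p_*$, then $\epsilon\le C\Gamma(h)^{-2}$, and this term also tends to zero. ∎

**Proof of Corollary 5.** Define $u$ with $r=-\lambda V$. Then
$$\theta^*=-\gamma^{-1}\,\frac{\int\rho r_0u}{\int\rho u^2}.$$
A Markov operator contracts $L^2(\rho)$, so $-\int\rho uV\ge\lambda\int\rho V^2$. The denominator is therefore at least $\lambda^2\int\rho V^2\ge1/C$.

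The average of $r_0(s_m)f(s_m,s_{m+1})/\epsilon$ estimates the numerator with error $O(T^{-1/2})=O(\epsilon^{\kappa-2})$. With Theorem 2, this gives the upper bound.

For the lower bound, use the models above. The null numerator stays away from zero, and under the alternative it changes by $o(b^2)$ in probability. The denominator increases by at least $b^2/C$. Hence $\theta^*$ moves by at least $b^2/C$, and the same testing argument applies. ∎

## References

- P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, 2007.
- V. de la Peña, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.
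- E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
- Y. Duan, C. Jin and Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. *ICML*, 2021.
- K. Hepp. Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Comm. Math. Phys.*, 1966.
- V. Konakov and E. Mammen. Edgeworth type expansions for Euler schemes for stochastic differential equations. *Monte Carlo Methods Appl.*, 2002.
- V. Lemaire and S. Menozzi. On some non asymptotic bounds for the Euler scheme. *Electron. J. Probab.*, 2010.
- W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
- W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. Preprint, 2024.
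- J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.
- L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 2008.
- Y. Zhu, Z. Izzo and L. Ying. Borrowing from the future: addressing double sampling in model-free control. arXiv:2006.06173, 2020.
- Y. Zhu and L. Ying. Borrowing from the future: an attempt to address double sampling. *MSML*, 2020. arXiv:1912.00304.
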